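# List-Decoding the Inliers: The Optimal Trade-off for Multi-Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a subset of a point set $T\subset\mathbb R^d$ a *cluster* if it contains an $\alpha$-fraction of the points and has covariance at most $I$. The multifilter of Diakonikolas, Kane and Kongsgaard produces $O(1/\alpha^2)$ weighted subsets of $T$, each of covariance $O(\log^2(1/\alpha))$, such that most of every cluster lies in one of them. We ask how many weighted subsets are needed when their covariance must be at most $K$. We show that the answer is $\alpha^{-1-\Theta(1/K)}$ for one unknown cluster, and the same up to a factor $O(\log^2(1/\alpha))$ for all clusters at once. Thus constant covariance is compatible with a list of size $\alpha^{-1.01}$, while a list of size $O(1/\alpha)$ forces covariance $\Omega(\log(1/\alpha))$. We also give a spectral algorithm that attains the trade-off in near-linear time per list element.

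## 1 Introduction

### 1.1 Background and Motivation

In list-decodable mean estimation [CSV17], an unknown $\alpha$-fraction of a dataset has covariance at most $I$, and the other points are arbitrary. One seeks a short list of vectors containing an approximation to the mean of the inliers. The optimal parameters are list size $\Theta(1/\alpha)$ and error $\Theta(\alpha^{-1/2})$ [DKS18], and they can be attained efficiently [CMY20, DKKLT21].

The multifilter, introduced in [DKS18] and extended to bounded covariance in [DKK20], computes more than means. It ends with at most $4/\alpha^2$ weight functions $w:T\to[0,1]$. Each has covariance $O(\log^2(1/\alpha))I$, and every possible inlier set keeps three quarters of its mass under one of them [DKK20, Sections 3.3–3.4]. So it list-decodes the inliers themselves: it replaces an arbitrary dataset by a few well-behaved ones, one of which still has most of the good data.

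In [DKK20] this is an intermediate step, after which the list of means is pruned to size $O(1/\alpha)$. That paper also suggests lowering the exponent $2$ to $1+c$. This was done in [DKKLT22], with a variance threshold that remains polylogarithmic. The optimal estimators of [CMY20, DKKLT21] work with $\Theta(1/\alpha)$ eigenvalues at a time, and do not give a weight function with small top eigenvalue that retains most inliers.

*How many datasets of covariance at most $K$ does it take to retain the inliers? Can $K$ be a constant? Can the datasets, like their means, be pruned to $O(1/\alpha)$?*

To our knowledge, no polynomial bound was known for constant $K$, and no lower bound was known beyond the trivial $\Omega(1/\alpha)$.

### 1.2 Our Contributions

Throughout, $T$ is a multiset of $n$ points in $\mathbb R^d$ and $0<\alpha,\epsilon\le 1/2$.

**Definition 1.1 (Clusters and containers).** A *cluster* is a set $S\subseteq T$ with $|S|\ge\alpha n$ and $\mathrm{Cov}[S]\preceq I$. A *$K$-container* is a nonzero $w:T\to[0,1]$ with $\mathrm{Cov}_w[T]\preceq KI$. We say that $w$ *$\epsilon$-holds* $S$ if $w(S)\ge(1-\epsilon)|S|$.

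A list of $K$-containers is a *for-all list* if every cluster is $\epsilon$-held by some member. A random list of bounded size is a *for-each list* if every fixed cluster is $\epsilon$-held by some member with probability at least $0.9$.

The for-each guarantee is the usual one in list-decodable learning, where there is a single unknown inlier set.

**Theorem 1.2 (Upper bound).** Let $K\ge64/\epsilon$. Every $T$ has a for-each list of size $O(\alpha^{-1-16/K})$ and a for-all list of size $O\big(\epsilon^{-1}\alpha^{-1-16/K}\log^2\frac1{\epsilon\alpha}\big)$.

**Theorem 1.3 (Lower bounds).** Let $K\ge1$.

(a) For every $\alpha$ there is a $T$ on which every for-each list has size at least $0.45\,\alpha^{-1-1/(73K)}$, even for $\epsilon=1/2$.

(b) If $\epsilon$ is rational and $K\le1/(64\epsilon)$, there are arbitrarily large $T\subset\mathbb R$ on which every for-each list has size at least $0.9\,e^{\epsilon n/8}$, even for $\alpha=1/2$.

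**Theorem 1.4 (Main algorithmic result).** There is a universal constant $C$ such that the following holds for $K\ge C/\epsilon$. A randomized algorithm with success probability $0.9$ computes a for-each list of size $O(\epsilon^{-1}\alpha^{-1-C/(\epsilon K)})$, or a for-all list longer by a factor $O(\epsilon^{-1}\log^2\frac1{\epsilon\alpha})$. It runs in time $\tilde O(nd\,\epsilon^{-3}\alpha^{-1-C/(\epsilon K)})$.

**Discussion.** Theorems 1.2 and 1.3 settle the for-each problem in all three parameters, up to universal constants. Below $K=\Theta(1/\epsilon)$ the list size cannot be bounded independently of $n$. Above it, the worst-case size is $\alpha^{-1-\Theta(1/K)}$, with no further dependence on $\epsilon$. For $\epsilon=1/4$, the value used in [DKK20], the comparison is as follows.

| Source | Covariance $K$ | List size |
|---|---|---|
| [DKK20] | $O(\log^2(1/\alpha))$ | $O(\alpha^{-2})$, for-all |
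| Theorem 1.4, any fixed $c\in(0,1)$ | $O(1/c)$ | $O_c(\alpha^{-1-c})$, for-all |
| Theorem 1.4 | $O(\log(1/\alpha))$ | $O(1/\alpha)$, for-each |

In the last two rows the order of $K$ is optimal. In particular, every multifilter with a constant variance threshold needs a superlinear number of leaves, regardless of its running time. When $\alpha n\ge d$, the containers in Theorem 1.2 can be taken to be ordinary subsets, at the cost of constant factors in $K$ and $\epsilon$ (Appendix A).

**Application to Mean Estimation.** If a $K$-container $w$ holds $S$, Jensen's inequality gives $\|\mu_w(S)-\mu(S)\|^2\le2$ and $\|\mu_w(S)-\mu_w(T)\|^2\le 2K/\alpha$. For constant $K$, the means of our containers therefore achieve the known optimal error $O(\alpha^{-1/2})$.

**Technical Overview.** A multifilter with threshold $K$ may lose about a $1/K$ fraction of the inliers each time the total weight halves. There are $\log(1/\alpha)$ halvings, and lost weight never returns. We avoid this loss by tracking the *geometric mean* of the inlier weights and allowing weights to increase.

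For Theorem 1.2, the minimax theorem lets us assume a prior on clusters. We maximize the expected $(1+\beta)$-th power of the geometric mean. The second-order optimality condition selects an $\alpha^{1+\beta}$ share of the prior on which the cluster means have variance at most $1/\beta$. This is an entropic analogue of finding an expander by maximizing $e(H)/v(H)^{1+\beta}$ over subgraphs [KS96, Tom22]. The selected mixture can be very uneven, so we use a fixed-point argument to turn it into a container.

The algorithm has no prior. It reweights the data by Gaussian observations of a random data point, as in stochastic localization [Eld20, EM22], with the likelihood raised to a power slightly below one, as in [Gal65]. We compare it with a run guided by the true cluster, using the relative entropy potential familiar from multiplicative weights (see [HLZ20]). The observation directions come from a filter whose speed relies on the Schatten-norm potential of [DKKLT22].

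The trade-off resembles those for sparse covers of metric spaces [AP90]. Our lower bound, however, comes from a branching process. Points are random subtrees of a binary tree, each leaf defines a cluster, and no container holds two of these clusters.

## 2 Preliminaries

**Notation.** For $w:T\to\mathbb R_{\ge0}$ and $S\subseteq T$, let $w(S)=\sum_{x\in S}w(x)$. The symbols $\mu_w(S)$ and $\mathrm{Cov}_w[S]$ refer to the distribution on $S$ proportional to $w$, and we omit $w$ for the uniform distribution $u_S$. For $f:T\to\mathbb R$, we write $\mathbb E_wf,\mathrm{Var}_wf$ for its mean and variance under $w/w(T)$, and $\mathbb E_Sf,\mathrm{Var}_Sf$ for those under $u_S$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\lg=\log_2$.

Running times count real arithmetic operations. The notation $\tilde O$ hides polylogarithmic factors in $n,d,1/\alpha,1/\epsilon$ and $\Delta=2+\mathrm{diam}(T)$.

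We use the Johnson–Lindenstrauss lemma in the following form. A scaled Gaussian matrix $G$ with $O(\log(m/\xi))$ rows satisfies
$$\tfrac12\|y\|^2\le\|Gy\|^2\le\tfrac32\|y\|^2\tag{1}$$
for $m$ given vectors $y$ with probability at least $1-\xi$.

## 3 Existence of Short Lists

### 3.1 Setup and Main Theorem

The upper bound uses no geometry. It holds for arbitrary set families and controls the variance of every function.

**Theorem 3.1.** Let $\mathcal S$ be a nonempty family of subsets of $T$, each of size at least $\alpha n$, and let $\beta>0$. There is a random nonzero $w:T\to[0,1]$ that $\epsilon$-holds each $S\in\mathcal S$ with probability at least $\frac12\alpha^{1+\beta}$ and always satisfies
$$\mathrm{Var}_wf\le\Big(\frac8\epsilon+\frac8\beta\Big)\max_{S\in\mathcal S}\mathrm{Var}_Sf\qquad\text{for all }f:T\to\mathbb R.\tag{2}$$

In the next two lemmas we abbreviate $m_S=\mathbb E_Sf$.

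### 3.2 Selecting Sets with Nearby Means

**Lemma 3.2.** For every distribution $\pi$ on $\mathcal S$ there is a distribution $\nu\le\alpha^{-1-\beta}\pi$ such that, for all $f$,
$$\mathrm{Var}_{S\sim\nu}[m_S]\le\beta^{-1}\,\mathbb E_{S\sim\nu}[\mathrm{Var}_Sf].$$

*Proof.* For a distribution $p$ on $T$, put
$$g_S(p)=|S|\prod_{x\in S}p(x)^{1/|S|},\qquad F(p)=\mathbb E_{S\sim\pi}\big[g_S(p)^{1+\beta}\big].$$
Let $p$ maximize the continuous function $F$. The uniform distribution shows that $F(p)\ge\alpha^{1+\beta}$, and the AM–GM inequality gives $g_S(p)\le1$. Hence $\nu(S)=\pi(S)g_S(p)^{1+\beta}/F(p)$ is a distribution with $\nu\le\alpha^{-1-\beta}\pi$.

Given $f$, let $p_t=pe^{tf}/\mathbb E_pe^{tf}$. Then $g_S(p_t)=g_S(p)e^{tm_S}/\mathbb E_pe^{tf}$, so
$$\ln\frac{F(p_t)}{F(p)}=\ln\mathbb E_\nu e^{(1+\beta)tm_S}-(1+\beta)\ln\mathbb E_pe^{tf}.$$
This is maximized at $t=0$. Its first derivative there vanishes, so $\mathbb E_\nu m_S=\mathbb E_pf$. As $f$ is arbitrary, $p=\mathbb E_\nu u_S$. Its second derivative is nonpositive, so
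$$(1+\beta)\mathrm{Var}_\nu[m_S]\le\mathrm{Var}_pf=\mathrm{Var}_\nu[m_S]+\mathbb E_\nu[\mathrm{Var}_Sf].\qquad\square$$

### 3.3 Building the Container

Scaling up the mixture $\mathbb E_\nu u_S$ and truncating it at $1$ would multiply its variance by $O(1/\epsilon)$. To make this loss additive, we give less weight to the sets that the container holds poorly. This description is circular, and we resolve it with a fixed point.

**Lemma 3.3.** For every distribution $\nu$ on $\mathcal S$ there is a nonzero $w:T\to[0,1]$ that $\epsilon$-holds $S\sim\nu$ with probability at least $1/2$ and satisfies, for all $f$,
$$\mathrm{Var}_wf\le\frac8\epsilon\,\mathbb E_\nu[\mathrm{Var}_Sf]+8\,\mathrm{Var}_\nu[m_S].$$

*Proof.* Discard the sets outside the support of $\nu$. For $e\in[0,1]^{\mathcal S}$ and $\lambda>0$, define
$$y=\lambda\,\mathbb E_{S\sim\nu}\Big[\frac{u_S}{e_S+\epsilon}\Big],\qquad w=\frac y{1+y},\qquad e'_S=\mathbb E_S[1-w].$$
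As $\lambda$ goes from $0$ to $\infty$, every $e'_S$ decreases strictly from $1$ to $0$. So a unique $\lambda=\lambda(e)$ satisfies
$$\mathbb E_\nu\Big[\frac{e'_S}{e'_S+\epsilon}\Big]=\frac14.\tag{3}$$
The left side is jointly continuous in $(e,\lambda)$ and strictly monotone in $\lambda$, so $\lambda(e)$ is continuous. By Brouwer's theorem we may choose $e$ with $e'=e$.

If $w$ does not $\epsilon$-hold $S$, then $e_S/(e_S+\epsilon)>1/2$. By (3), this happens with probability at most $1/2$.

Since $w=y(1-w)$, every function $h$ satisfies
$$\sum_xw(x)h(x)=\lambda\,\mathbb E_\nu\Big[\frac{\mathbb E_S[(1-w)h]}{e_S+\epsilon}\Big].$$
Taking $h=1$ gives $w(T)=\lambda/4$. Now take $h=(f-\bar m)^2$ with $\bar m=\mathbb E_\nu m_S$. From $h\le2(f-m_S)^2+2(m_S-\bar m)^2$ we get
$$\mathbb E_S[(1-w)h]\le2\mathrm{Var}_Sf+2e_S(m_S-\bar m)^2.$$
Therefore $\sum_x w(x)h(x)\le\lambda\big(\frac2\epsilon\mathbb E_\nu[\mathrm{Var}_Sf]+2\mathrm{Var}_\nu[m_S]\big)$. Dividing by $w(T)$ proves the lemma. $\square$

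*Proof of Theorem 3.1.* By the two lemmas, for every $\pi$ some $w$ satisfying (2) holds a subfamily of $\pi$-measure at least $\frac12\alpha^{1+\beta}$. There are only finitely many subfamilies, so the minimax theorem for finite games gives the required distribution. $\square$

### 3.4 Holding All Clusters at Once

There may be exponentially many clusters, so a direct union bound is too expensive. As in the double-sampling argument [VC71], we represent a cluster by a small sample. We then need to handle only *most* samples from $T$, which removes all dependence on $n$ and $d$.

**Lemma 3.4.** Suppose a random $w:T\to[0,1]$ $(\epsilon/4)$-holds each cluster with probability at least $\rho$. For some $N=O\big(\frac1{\epsilon\rho}\log^2\frac1{\epsilon\alpha\rho}\big)$, with probability at least $0.99$, every cluster is $\epsilon$-held by one of $N$ independent copies of $w$.

*Proof.* Let $m=\lceil C_0\epsilon^{-1}\ln\frac1{\epsilon\alpha\rho}\rceil$ and $N=\lceil2(m\ln(1/\alpha)+6)/\rho\rceil$. For a large enough constant $C_0$, we have $(N+2)e^{-\epsilon m/12}<1/2$.

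Say that $w$ *accepts* $\mathbf x\in T^m$ if $\frac1m\sum_i(1-w(x_i))\le\epsilon/2$. For $\mathbf x$ uniform in $S^m$, Chernoff bounds give two facts:

- If $w$ $(\epsilon/4)$-holds $S$, it rejects with probability at most $e^{-\epsilon m/12}$.
- If $w$ does not $\epsilon$-hold $S$, it accepts with probability at most $e^{-\epsilon m/8}$.

Call $\mathbf x$ *popular* if the random $w$ accepts it with probability at least $\rho/2$. Conditioned on $(\epsilon/4)$-holding a cluster $S$, the random $w$ rejects any given unpopular tuple with probability above $1/2$. By the first fact, at most a $2e^{-\epsilon m/12}$ fraction of $S^m$ is unpopular.

Call $\mathbf x$ *missed* if it is popular but none of the $N$ copies accepts it. The expected missed fraction of $T^m$ is at most $e^{-\rho N/2}\le e^{-6}\alpha^m$. So with probability at least $0.99$ the missed fraction is at most $\alpha^m/2$. In that event, at most half of $S^m$ is missed, for every cluster $S$.

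Suppose that in this event no copy $\epsilon$-holds some cluster $S$. Each tuple in $S^m$ is unpopular, missed, or accepted by some copy. Hence $1\le2e^{-\epsilon m/12}+\frac12+Ne^{-\epsilon m/8}<1$, a contradiction. $\square$

*Proof of Theorem 1.2.* We may assume a cluster exists. Apply Theorem 3.1 to the family of all clusters, with $\epsilon/4$ in place of $\epsilon$ and $\beta=16/K$. For linear $f$, (2) gives covariance at most $32/\epsilon+K/2\le K$. With $\rho=\frac12\alpha^{1+16/K}$, a list of $\lceil5/\rho\rceil$ independent draws is a for-each list. Lemma 3.4 gives the for-all list. $\square$

## 4 Algorithm and Analysis

### 4.1 Setup and Main Theorem

Fix $0<\delta\le1/2$ and set
$$\gamma=\epsilon/8,\qquad V=800/\delta,\qquad\kappa=1-\delta/2,\qquad\zeta=\gamma\delta/1000.$$
Until Section 4.4, every sketching matrix $G$ is drawn conditioned on (1) holding for the vectors specified.

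**Theorem 4.1.** Any output of SampleContainer (Section 4.3) is a $38400/(\epsilon\delta)$-container. For every cluster $S$, with probability at least $\gamma\alpha^{1+2\delta}$ the algorithm outputs a container that $\epsilon$-holds $S$.

### 4.2 Basic Filter

The first subroutine tries to reduce the covariance of a distribution $p$ by deleting mass at most $\gamma$. If it fails, the directions it used certify that $p$ is spread out around every center.

> **Algorithm BasicFilter**
>
> Input: a distribution $p$ on $T$.
>
> 1. Let $q=p$, let $j=\lceil\lg 2d\rceil$, and let $B$ be a matrix with no rows.
> 2. While $q(T)\ge1-\gamma$:
>    - (a) Let $a=\mu_q(T)$ and $M=\sum_xq(x)(x-a)(x-a)^\top$.
>    - (b) Draw $G$ satisfying (1) for the columns of $M^j$ and the vectors $M^j(x-a)$, $x\in T$. Put $R=GM^j$ and $s(x)=\|R(x-a)\|^2$.
>    - (c) If $\sum_xq(x)s(x)\le V\|R\|_F^2$, return $q$.
>    - (d) Find $\eta>0$ with $\sum_xq(x)\min(1/\eta,s(x))=\frac16\sum_xq(x)s(x)$.
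>    - (e) Append the rows of $\sqrt\eta R$ to $B$. Replace $q(x)$ by $q(x)\max(0,1-\eta s(x))$.
> 3. Return $B$.

The number $\eta$ in (d) exists by continuity. For a returned matrix $B$, define
$$h(y)=\mathbb E_{x\sim p}\min\big(1,\|B(x-y)\|^2\big).$$

**Lemma 4.2.** If BasicFilter returns $q$, then $q\le p$, $q(T)\ge1-\gamma$, and $\|M\|\le6V$. If it returns $B$, then for every $y\in\mathbb R^d$,
$$h(y)\ge\max\big(\gamma/13,\ V\|B\|_F^2/78\big).$$

*Proof.* Suppose $q$ is returned. Let $\Phi=\mathrm{tr}\,M^{2j+1}=\sum_xq(x)\|M^j(x-a)\|^2$. By (1), the test in (c), and Hölder's inequality,
$$\Phi\le3V\,\mathrm{tr}\,M^{2j}\le3Vd^{1/(2j+1)}\Phi^{2j/(2j+1)}.$$
Hence $\|M\|\le\Phi^{1/(2j+1)}\le6V$.

Suppose $B$ is returned. In iteration $t$, let $q_t,a_t$ be the weights and mean, let $B_t$ be the appended block, and put $f_t(x)=\|B_t(x-a_t)\|^2$. The mass deleted in that iteration is
$$r_t=\sum_xq_t(x)\min(1,f_t(x))=\frac16\sum_xq_t(x)f_t(x)>\frac V6\|B_t\|_F^2.$$
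The total $r=\sum_tr_t$ satisfies $\max(\gamma,V\|B\|_F^2/6)\le r\le1$. It remains to show that $r\le13h$, where $h=h(y)$. We may assume $h\le1/4$.

Let $H=\{x:\|B(x-y)\|\le1\}$. Then $p(T\setminus H)\le h$, so $q_t(H)\ge1-\gamma-h\ge1/2$. Let $b_t=\mu_{q_t}(H)$. Since $q_t(H)(b_t-a_t)=-\sum_{x\notin H}q_t(x)(x-a_t)$, Cauchy–Schwarz gives
$$q_t(H)^2\|B_t(b_t-a_t)\|^2\le h\cdot6r_t.$$
The mean $b_t$ minimizes weighted squared distance on $H$, so
$$\begin{aligned}\sum_{x\in H}q_t(x)f_t(x)&=\sum_{x\in H}q_t(x)\|B_t(x-b_t)\|^2+q_t(H)\|B_t(b_t-a_t)\|^2\\&\le\sum_{x\in H}p(x)\|B_t(x-y)\|^2+12hr_t.\end{aligned}$$
The left side bounds the mass deleted from $H$ in iteration $t$. Summing over $t$,
$$r\le p(T\setminus H)+\sum_{x\in H}p(x)\|B(x-y)\|^2+12hr=h+12hr\le13h.\qquad\square$$

### 4.3 Main Algorithm

> **Algorithm SampleContainer**
>
> Input: $T,\epsilon,\delta$.
>
> 1. Let $p$ be uniform on $T$.
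> 2. Repeat the following round:
>    - (a) Run BasicFilter$(p)$.
>    - (b) If it returns $B$, draw $X\sim p$ and $Z\sim\mathcal N(BX,I)$. Replace $p$ by $p_Z(x)\propto p(x)\exp(-\kappa\|Z-Bx\|^2/2)$.
>    - (c) If it returns $q$, find $\tau>0$ with $\sum_x\min(q(x),\tau)=\gamma$. Let $w=\min(1,q/\tau)$ and $U=\{x:w(x)<1\}$. With probability $\gamma$, output $w$ and halt. Otherwise double $p$ on $U$ and renormalize.
>    - (d) With probability $\zeta$, halt without output.

The doubling in (c) is what restores weight to inliers that were suppressed earlier.

**Lemma 4.3.** In Step 2(c), $w$ is a $(6V/\gamma)$-container and $p(U)\le2\gamma$.

*Proof.* We have $w\le q/\tau$ and $w(T)=\gamma/\tau$, so $\mathrm{Cov}_w[T]\preceq M/\gamma$. On $U$ we have $q=\min(q,\tau)$, so $q(U)\le\gamma$. Finally $p(U)\le q(U)+\gamma$. $\square$

Fix a cluster $S$ with mean $\mu$, and let $D(p)=\mathrm{KL}(u_S\|p)\ge0$. Initially $D(p)\le\ln(1/\alpha)$, and it stays finite because $p$ stays positive. The next lemma says that steering $Z$ towards $B\mu$ lowers $D$ by almost as much as the steering costs in relative entropy.

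**Lemma 4.4.** In Step 2(b), let $Q$ be the law of $Z$ and let $P=\mathcal N(B\mu,I)$. Then
$$D(p)-\mathbb E_{Z\sim P}D(p_Z)\ge(1-\delta)\mathrm{KL}(P\|Q)+3\zeta.$$

*Proof.* Put $\ell_z(x)=\exp\big(\frac12\|z-B\mu\|^2-\frac12\|z-Bx\|^2\big)$. Then $\frac{dQ}{dP}(z)=\mathbb E_p\ell_z$ and
$$D(p)-D(p_z)=\kappa\,\mathbb E_S\ln\ell_z-\ln\mathbb E_p\ell_z^\kappa.\tag{4}$$
Gaussian integration gives
$$\mathbb E_P\ln\ell_Z(x)=-\tfrac12\|B(x-\mu)\|^2,\qquad\mathbb E_P\ell_Z(x)^{1/2}=e^{-\|B(x-\mu)\|^2/8}.$$
Since $\mathrm{Cov}[S]\preceq I$, the first term of (4) has expectation at least $-\frac12\|B\|_F^2$.

For the second term, write $\kappa=(1-\delta)\cdot1+\delta\cdot\frac12$. Hölder's inequality gives
$$-\ln\mathbb E_p\ell_z^\kappa\ge-(1-\delta)\ln\mathbb E_p\ell_z-\delta\ln\mathbb E_p\ell_z^{1/2}.$$
Under $P$, the expectation of $-\ln\mathbb E_p\ell_Z$ is $\mathrm{KL}(P\|Q)$. By $-\ln t\ge1-t$ and $1-e^{-t/8}\ge\min(1,t)/9$, the expectation of $-\ln\mathbb E_p\ell_Z^{1/2}$ is at least $h(\mu)/9$.

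Lemma 4.2 gives $\frac12\|B\|_F^2\le39h(\mu)/V\le\delta h(\mu)/20$. So the expectation of (4) exceeds $(1-\delta)\mathrm{KL}(P\|Q)$ by at least
$$\delta h(\mu)\Big(\frac19-\frac1{20}\Big)\ge\frac{\delta\gamma}{234}\ge3\zeta.\qquad\square$$

*Proof of Theorem 4.1.* The covariance bound is Lemma 4.3. For the success probability, define a *guided run* that differs from the real one in three ways:

- in (b), it draws $Z$ from $P$;
- in (c), it outputs $w$ exactly when $w$ $\epsilon$-holds $S$;
- it never halts in (d).

The *cost* $c$ of a round is the relative entropy of the guided choices with respect to the real ones, given the past and the result of (a). A round that produces an output costs $\ln(1/\gamma)$. We claim that every other round, taking $p$ to $p'$, satisfies
$$D(p)-\mathbb E\,D(p')\ge(1-\delta)c+\zeta\tag{5}$$
under the guided choices and the same conditioning.

Step (d) contributes $-\ln(1-\zeta)\le2\zeta$ to $c$. So for a round using (b), inequality (5) follows from Lemma 4.4. A round using (c) without output has $c\le-\ln(1-\gamma)+2\zeta\le2\gamma+2\zeta$. It also has $u_S(U)>\epsilon=8\gamma$, because $w=1$ outside $U$ and $w$ does not hold $S$. Thus
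$$D(p)-D(p')=u_S(U)\ln2-\ln(1+p(U))\ge8\gamma\ln2-2\gamma\ge3\gamma\ge c+\zeta.$$
This proves (5).

Sum (5) over the rounds of the guided run and use $D\ge0$. The expected number of rounds is finite, so the guided run almost surely outputs a container holding $S$. Its expected total cost is at most
$$\Lambda=\frac{\ln(1/\alpha)}{1-\delta}+\ln\frac1\gamma.$$
Let $a_J$ and $b_J$ be the guided and real probabilities of outputting a container holding $S$ within $J$ rounds. By the chain rule and data processing, $\mathrm{KL}(\mathrm{Ber}(a_J)\|\mathrm{Ber}(b_J))\le\Lambda$. Since $a_J\to1$, we obtain $\lim_Jb_J\ge e^{-\Lambda}\ge\gamma\alpha^{1+2\delta}$. $\square$

### 4.4 Runtime Analysis

**Lemma 4.5.** A round of SampleContainer takes time $\tilde O(nd)$.

*Proof.* We follow the potential argument of [DKKLT22], which uses a trace inequality from [JLT20]. Consider an iteration of BasicFilter that changes $q,M$ to $q',M'$, with $q'\ne0$. We have
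$$M'\preceq\sum_xq'(x)(x-a)(x-a)^\top\preceq M.$$
If $v$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $v^\top M^{2j}v\ge(v^\top Mv)^{2j}\ge\lambda^{2j}$. Hence $\mathrm{tr}\,M'^{\,2j+1}\le\mathrm{tr}(M^{2j}M')$. Also $q's\le q\min(1/\eta,s)$ pointwise. Together with (1), these facts give
$$\mathrm{tr}\,M'^{\,2j+1}\le2\sum_xq'(x)s(x)\le\frac13\sum_xq(x)s(x)\le\frac12\mathrm{tr}\,M^{2j+1}.$$

So $\Phi=\mathrm{tr}\,M^{2j+1}$ at least halves in each iteration, starting from at most $d\Delta^{4j+2}$. Whenever the test in (c) fails, (1) gives $\Phi>\frac V3\mathrm{tr}\,M^{2j}$, so $\|M\|>1$ and $\Phi>1$. There are therefore $O(\log(2d)\log\Delta)$ iterations.

Each iteration needs $\tilde O(1)$ products of $M$ with a vector, at cost $O(nd)$ each. The numbers $\eta$ and $\tau$ are found by sorting, and $B$ has $\tilde O(1)$ rows. $\square$

*Proof of Theorem 1.4.* Let $C=8\cdot38400$. Run SampleContainer with $\epsilon/4$ in place of $\epsilon$ and
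$$\delta=\max\Big(\frac C{2\epsilon K},\ \frac1{2\lg(1/\alpha)}\Big)\le\frac12.$$
Its outputs are $K$-containers, and it $(\epsilon/4)$-holds each cluster with probability at least $\rho=\frac\epsilon{64}\alpha^{1+C/(\epsilon K)}$. Make $N=\lceil5/\rho\rceil$ independent runs for a for-each list. For a for-all list, take $N$ from Lemma 3.4, treating a run without output as $w=0$. In either case the failure probability is at most $0.01$.

By Step 2(d), a run lasts at most $1/\zeta=O(\epsilon^{-1}\log(1/\alpha))$ rounds in expectation. Stopping after $100N/\zeta$ rounds in total adds at most $0.01$ to the failure probability.

Finally, draw the sketches without conditioning, and abort if BasicFilter exceeds the iteration bound above. With $\tilde O(1)$ rows per sketch, all instances of (1) hold with probability at least $0.99$. The resulting algorithm can be coupled to agree with the conditioned one on that event. Lemma 4.5 gives the running time. $\square$

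## 5 Lower Bounds

### 5.1 The Exponent

Let $\beta=1/\lceil72K\rceil$, $\theta=(1+\beta)/2$ and $k=\lfloor\ln\alpha/\ln\theta\rfloor$. Generate a random subtree $X$ of the complete binary tree of depth $k$ as follows. The root belongs to $X$. Independently, each internal node of $X$ keeps both children with probability $\beta$, and otherwise keeps one uniformly random child. A given child is thus kept with probability $\theta$.

Represent $X$ by the vector $\sqrt{6K}\,\mathbf 1_X$, with one coordinate per node. All probabilities are rational, so some multiset $T$ has exactly this distribution. For a node $v$, let $S_v\subseteq T$ consist of the subtrees containing $v$. Every leaf $v$ has $|S_v|=\theta^kn\ge\alpha n$.

**Lemma 5.1.** For each leaf $v$, the set $S_v$ is a cluster.

*Proof.* Condition on $v\in X$. The coordinates on the path to $v$ are constant. Each sibling of a path node is kept independently with probability $\beta/\theta\le2\beta$, and then starts an independent copy of the process. So the covariance is block diagonal. Each block is at most $6K\cdot2\beta\,\Gamma\preceq\Gamma/6$, where $\Gamma_{uu'}=\Pr[u,u'\in X']$ for a copy $X'$ of the process of smaller depth. It suffices to prove $\|\Gamma\|\le6$.

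Let $Z_i$ count the nodes of $X'$ at depth $i$, so that $\mathbb EZ_i=(1+\beta)^i$. For $u$ at depth $i$, the same description of the conditioned process gives
$$\mathbb E[Z_i\mid u\in X']\le1+2\beta\sum_{l=0}^{i-1}(1+\beta)^l\le2(1+\beta)^i.$$
The diagonal block of $\Gamma$ for depth $i$ therefore has row sums, and hence norm, at most $2\theta^i(1+\beta)^i\le2(2/3)^i$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Thus $\|\Gamma\|\le6$. $\square$

**Lemma 5.2.** A $K$-container $\frac12$-holds $S_v$ for at most one leaf $v$.

*Proof.* Let $w$ be a $K$-container, $a_u=w(S_u)/w(T)$, and $s=\theta^kn$. Coordinate $u$ has variance $6Ka_u(1-a_u)\le K$, so $a_u\notin[1/4,3/4]$.

The root has $a_u=1$. Since $S_u$ is the union of the sets of its two children, an internal node with $a_u>3/4$ has a child with value above $3/8$, and hence above $3/4$. Following such children to a leaf shows that $w(T)\le4s/3$.

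Suppose $w$ holds $S_v$ and $S_{v'}$ for distinct leaves $v,v'$. Then $a_v,a_{v'}\ge3/8$, so both exceed $3/4$, and
$$|S_v\cap S_{v'}|\ge w(S_v\cap S_{v'})\ge w(T)/2\ge s/4.$$
But a subtree containing both leaves must keep both children of their last common ancestor. So $|S_v\cap S_{v'}|\le2\beta s<s/4$, a contradiction. $\square$

*Proof of Theorem 1.3(a).* A for-each list holds at least $0.9\cdot2^k$ leaf clusters in expectation. By Lemma 5.2 its size is at least $0.9\cdot2^k$. Since $\lg(1/\theta)=1-\lg(1+\beta)\le1-\beta$,
$$2^k\ge\tfrac12\alpha^{-1/\lg(1/\theta)}\ge\tfrac12\alpha^{-1-\beta}\ge\tfrac12\alpha^{-1-1/(73K)}.\qquad\square$$

### 5.2 The Covariance Threshold

*Proof of Theorem 1.3(b).* Take a large integer $s$ such that $2\epsilon s$ is an integer. Let $T$ have $(1-2\epsilon)s$ points at $0$ and $s$ points at $(2\epsilon)^{-1/2}$, so that $n\le2s$. The points at $0$ together with any $2\epsilon s$ of the others form a cluster.

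Let $w$ be a $K$-container that $\epsilon$-holds one of these clusters, and let $w_0,w_1$ be its total weights at the two locations. As $\epsilon\le1/64$, we have $w_0\ge(1-3\epsilon)s\ge s/2$. Therefore
$$\frac1{64\epsilon}\ge K\ge\frac{w_0w_1}{2\epsilon(w_0+w_1)^2}\ge\frac{w_1}{16\epsilon s}.$$
So the nonzero points have average weight at most $1/4$. To hold a cluster, $w$ needs average weight at least $1/2$ on that cluster's $2\epsilon s$ nonzero points. By Hoeffding's inequality for sampling without replacement, this is true for at most an $e^{-\epsilon s/4}\le e^{-\epsilon n/8}$ fraction of the clusters above. Averaging over these clusters gives the bound. $\square$

## 6 Conclusions

Retaining the inliers in a dataset of covariance $K$ costs a factor $\alpha^{-\Theta(1/K)}$ in list size over estimating their mean. For fixed $\epsilon$, this cost can be attained by a spectral algorithm.

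Three gaps remain. First, our for-all lists carry logarithmic factors that the lower bound does not. For fixed $\epsilon$, these are absorbed by the exponent when $K=O(\log(1/\alpha)/\log\log(1/\alpha))$. Second, the algorithm has exponent $1+O(1/(\epsilon K))$, whereas the existence theorem has $1+O(1/K)$. Third, we have not determined the constant multiplying $1/K$, which lies between $1/73$ and $16$.

## A From Weight Functions to Subsets

We use [CSV17, Proposition 1.1]. It states that among $m\ge d$ independent samples from a distribution with mean $a$ and covariance at most $KI$, with probability at least $1-e^{-m/64}$, some collection of at least $m/2$ samples has average second moment about $a$ at most $24KI$.

**Proposition A.1.** Suppose $\alpha n\ge d$, and let $w$ be a $K$-container that $\epsilon$-holds some cluster. There is a set $W\subseteq T$ with $\mathrm{Cov}[W]\preceq O(K)I$ that contains a $(1-2\epsilon)$-fraction of every cluster $\epsilon$-held by $w$.

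*Proof.* Let $a=\mu_w(T)$ and $s=w(T)\ge d/2$. By Markov's inequality, $W_0=\{x:w(x)\ge1/2\}$ contains the required fraction of each such cluster. Also $\sum_{x\in W_0}(x-a)(x-a)^\top\preceq2sKI$.

Draw $m=\lceil2s\rceil+64=O(s)$ samples from $w/s$, and let $N_x$ be the number of times $x$ is drawn. Since $w\le1$, we have $\mathbb E\sum_xN_x^2\le m+m^2/s=O(s)$. With probability at least $1/2-1/e>0$, the cited conclusion holds and $\sum_xN_x^2$ is at most twice its expectation.

In that event, let $W_1$ be the set of distinct elements of $T$ in the good collection. By Cauchy–Schwarz, $(m/2)^2\le|W_1|\sum_xN_x^2$, so $|W_1|=\Omega(s)$. The set $W=W_0\cup W_1$ then has $\Omega(s)$ elements and satisfies $\sum_{x\in W}(x-a)(x-a)^\top\preceq(2s+24m)KI$. Dividing by $|W|$ proves the claim. $\square$
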